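# On the critical step length of the interior point in Dantzig-Wolfe-Fenchel decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dantzig-Wolfe-Fenchel decomposition separates the solution of an outer master problem along a segment that starts from a known feasible point. We ask how closely this point may follow the frontier of the feasible set. With the original choice, the method can be exponentially slower than both decompositions it combines, even in the plane. We then study the damped method, in which the point moves a fraction $\alpha$ of the way to the frontier at each iteration. In the plane, the worst-case number of iterations is logarithmic in the accuracy and conditioning for $\alpha<1/2$, polynomial for $\alpha=1/2$, and unbounded for $\alpha>1/2$. In dimension $n$, the critical step length is $2^{-\Theta(n)}$. Sufficiently short steps give linear convergence at a rate independent of the polytope, but no fixed step length is safe in all dimensions.

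## 1 Introduction

The bounds used to solve a mixed integer linear program can be improved by replacing a group of constraints with the convex hull of its integer solutions. This hull is rarely available in explicit form. Dantzig-Wolfe decomposition [2] builds it from the inside by generating vertices. Fenchel decomposition [3] builds it from the outside by generating cuts.

Lamothe, Haït, Rachelson, Contardo and Gendron [1] run the two constructions together. Their sub-problem uses a directional normalization: it finds where the segment from an *interior point* to the solution of the Fenchel master problem leaves the hull. They take the solution of the Dantzig-Wolfe master problem as the interior point and obtain good results on unsplittable flow problems. Despite its name, this point often lies on the frontier of the hull. This raises the question studied here: *how closely may the interior point follow the frontier before the method loses its efficiency?*

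Several other choices of interior point have been proposed. Keeping it fixed gives the supporting hyperplane method of Veinott [4], which is also the setting of the facet separation of Conforti and Wolsey [5]. Serrano, Schwarz and Gleixner [6] show that Veinott's method is Kelley's method applied to a gauge function, and Kelley's method can be exponential in the dimension [7]. The in-out method of Ben-Ameur and Neto [8] moves the interior point when a trial point turns out to be feasible. Closest to our work is the projective cutting-plane method of Porumbel [9]. It moves the interior point part of the way toward the last frontier point, with a step length tuned by experiment.

To our knowledge, the only iteration bound available for the methods of [1] and [9] is the number of facets. The quantitative guarantees of methods such as [10, 11] rely on querying points chosen without solving the master problem.

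Our contributions are the following.

- We show that, without linking constraints, the method of [1] walks between intersecting facets. On a lattice polygon it needs $M-1$ iterations, while Dantzig-Wolfe decomposition needs one column and Fenchel decomposition needs $O(\log M)$ cuts. Exponential behavior also occurs on compact binary programs.
- We prove that damped steps of length $\alpha\le10^{-n-1}$ give linear convergence in dimension $n$. The bound is affinely invariant and does not depend on the number of facets.
- We show that the exponential dependence on $n$ is necessary. For $\alpha\ge16e^{-n/4000}$, the gap can stay constant for arbitrarily many iterations on well-conditioned instances, with no ties among the separated points or the cuts.
- We determine the critical step length in the plane. It is exactly $1/2$.

Section 2 sets out the notation, and Section 3 studies the original method. Section 4 treats the damped method in any dimension, and Section 5 treats the plane. The longer proofs are in the appendices.

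## 2 Context

Consider the program $\max\{cx: A_1x\le b_1,\ A_2x\le b_2,\ x\in X\}$, where $X$ carries the integrality conditions and $c\ne0$. Let
$$L=\{x:A_1x\le b_1\},\qquad Q=\operatorname{conv}\{x\in X:A_2x\le b_2\},\qquad K=L\cap Q .$$
The goal is to maximize $cx$ over $K$. Unless an integer program is specified, we allow any polyhedron $L$ and any polytope $Q$.

The method maintains polytopes $\widehat Q\subseteq Q\subseteq\check Q$. Iteration $t=0,1,\dots$ consists of four steps.

1. Compute maximizers $\check x_t$ over $L\cap\check Q$ (the Fenchel master) and $\hat x_t$ over $L\cap\widehat Q$ (the Dantzig-Wolfe master). Stop if their values agree.
2. Choose an interior point $y_t\in L\cap\widehat Q$. The *original method* [1] takes $y_t=\hat x_t$.
3. Find the *exit point* $z_t=y_t+\theta_t(\check x_t-y_t)$, the last point of $Q$ on the segment $[y_t,\check x_t]$. Stop if $\theta_t=1$. Otherwise obtain a facet inequality $s_t(x)\ge0$ of $Q$ with $s_t(z_t)=0>s_t(\check x_t)$, and vertices of this facet whose convex hull contains $z_t$.
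4. Add the inequality to $\check Q$ and the vertices to $\widehat Q$.

When $Q$ is a product of blocks, as in the application of [1], each block is separated along its own projection of the segment and all resulting cuts and vertices are added. We then write $s_t$ for the cut of a block that the segment leaves first.

Every solution of the Fenchel master satisfies the earlier cuts. Hence
$$s_i(z_t)\ge(1-\theta_t)\,s_i(y_t)\qquad\text{for } i<t. \tag{1}$$

## 3 The original method walks along the frontier

### 3.1 Geometric interpretation

**Proposition 1.** *Suppose that $Q\subseteq L$, that there is one block, and that $\check x_t$ and $\hat x_t$ are always unique. In the original method, $\check x_{t+1}$ and $\hat x_{t+1}$ both lie on the hyperplane $s_t=0$. Thus consecutive facets intersect.*

*Proof.* If $s_t(\check x_{t+1})>0$, then $\check x_{t+1}$ is locally, hence globally, optimal in the previous Fenchel master. It would equal $\check x_t$, which has been cut off.

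The point $\hat x_{t+1}$ is either a newly added vertex, which lies on the facet, or is equal to $\hat x_t$. In the second case, $z_t$ is feasible for the new master and $cz_t\ge c\hat x_t$, so $\hat x_{t+1}=z_t$. In both cases the next segment lies in the hyperplane, and so does $z_{t+1}$. ∎

### 3.2 An exponential lower bound

For $M\ge4$, let $p_k=(k,k^2)$ and $\Pi=\operatorname{conv}\{p_k:k\in\mathbb Z,\ |k|\le M\}$. We maximize $-x_2$. The edge $[p_k,p_{k+1}]$ is given by
$$\ell_k(x)=x_2-(2k+1)x_1+k(k+1)\ge0,\qquad\text{and}\qquad \ell_k(p_j)=(j-k)(j-k-1).$$
Let $P\supseteq\Pi$ be the triangle defined by $\ell_{-M}\ge0$, $\ell_{M-2}\ge0$ and $x_2\le M^2$.

**Theorem 1.**

*(a) Take $L=\mathbb R^2$ and $Q=\Pi$, and start from $\check Q=P$ and $\widehat Q=\operatorname{conv}\{p_{M-2},p_{M-1},p_M\}$. The original method needs at least $M-1$ iterations. Dantzig-Wolfe decomposition generates one column. Fenchel decomposition, normalized by fixing the coefficient of $x_2$, generates at most $2+\log_2M$ cuts.*

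*(b) For $M=2^b$, there is a binary program with $O(b^2)$ variables and constraints and $O(b)$-bit coefficients on which the original method needs $\Omega(2^{b/2})$ iterations. The method starts from the linear relaxation and $O(b^2)$ columns.*

*Both lower bounds hold however ties are broken.*

*Proof.* (a) Suppose that $\ell_j$ and $\ell_k$, with $j<0\le k$, are the known cuts whose indices are closest to zero on each side. The Fenchel master has the unique solution $\check x$ given by $\ell_j=\ell_k=0$. Since $\ell_i(\check x)$ is a monic quadratic in $i$,
$$\ell_i(\check x)=(i-j)(i-k). \tag{2}$$
Fenchel decomposition adds the most violated $\ell_i$, so each cut at least halves $k-j-1$. Dantzig-Wolfe decomposition prices with the objective itself and finds $p_0$ at once.

The original method maintains an index $k$, initially $M-2$, with three properties:

- the known lower edges are $\ell_{-M}$, $\ell_k$ and some $\ell_i$ with $i>k$;
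- every known vertex $p_i$ has $i\ge k$;
- some point of $[p_k,p_{k+1}]$ is feasible for the Dantzig-Wolfe master.

While $k\ge0$, we have $\check x_2=(k-M+1)/2-kM<0$, so the method does not stop. By (2), the next cut is some $\ell_{k'}$ with $k'<k$, and the three properties then hold for $k'$. The exit point $z$ lies on $[p_{k'},p_{k'+1}]$ and $\ell_k(\check x)=0$. Therefore
$$(k-k')(k-k'-1)\le\ell_k(z)\le\ell_k(\hat x). \tag{3}$$
Here $\hat x\in\{p_k,p_{k+1}\}$, so $k'=k-1$.

(b) Appendix A constructs a binary program and an affine projection onto the plane under which the three properties and (3) still hold. The projection of $\hat x$ need not be a vertex, but it satisfies $\hat x_1\ge k$ and $\hat x_2\le(k+1)^2$. Hence $\ell_k(\hat x)\le2k+1\le2M$, and (3) gives $k-k'\le1+\sqrt{2M}$. ∎

## 4 Damping the interior point

### 4.1 Presentation of the method

From now on, $K$ is full-dimensional in $\mathbb R^n$ and $y_0\in\widehat Q$ lies in its interior. The *damped method* uses the update of [9] in Step 2:
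$$y_{t+1}=(1-\alpha)y_t+\alpha z_t,\qquad 0<\alpha<1 .$$
All the points $y_t$ are interior to $K$ and feasible for the Dantzig-Wolfe master. The gap between the two masters is at most $\Gamma_t=c\check x_t-cy_t$. Since $c\check x_t$ does not increase,
$$\Gamma_{t+1}\le(1-\alpha\theta_t)\Gamma_t. \tag{4}$$

We measure how central a point is by its Macbeath region [12]:
$$R(y)=K\cap(2y-K),\qquad \rho(y)=\left(\frac{\operatorname{vol}R(y)}{\operatorname{vol}K}\right)^{1/n}\in[0,1].$$
The function $\rho$ is continuous and affinely invariant. It is concave on $K$ by the Brunn-Minkowski inequality.

For $0<\delta\le1/4$, let $N_n(\alpha,\delta)$ be the supremum of the number of iterations with $\Gamma_t>\delta\Gamma_0$, over all runs in dimension $n$ with $\rho(y_0)\ge\delta$. The *critical step length* is
$$\alpha_n^*=\sup\{\alpha: N_n(\alpha,\delta)<\infty\text{ for every }\delta\}.$$

### 4.2 Short steps give linear convergence

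If most segments leave $K$ early, then (1) forces their exit points to be spread out. An average of many spread-out points is more central than the point we started from. To quantify this, we use an inequality of Milman and Pajor [13]: a convex body $C\subset\mathbb R^n$ with centroid $g$ satisfies $\operatorname{vol}(C\cap(2g-C))\ge2^{-n}\operatorname{vol}C$.

**Lemma 1.** *If a probability density $f$ on $K$ is at most $1/V$ almost everywhere, its barycenter $p$ satisfies $\operatorname{vol}R(p)\ge2^{-n}V$.*

*Proof.* The set $D=\{y\in K:\operatorname{vol}R(y)\ge2^{-n}V\}$ is closed and convex. For $a\ne0$, choose $h$ so that the cap $C=\{x\in K:ax\ge h\}$ has volume $V$. Its centroid $g$ lies in $D$ by the Milman-Pajor inequality. Integrating $(ax-h)(\mathbf 1_C/V-f)\ge0$ gives $ag\ge ap$. Thus no hyperplane strictly separates $p$ from $D$. ∎

The next theorem also allows the step length to vary.

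**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that all step lengths satisfy $\alpha_t\le10^{-n-1}$, and that iteration $T$ is reached with $\Gamma_T>\varepsilon\Gamma_0$. Then*
$$\sum_{t<T}\alpha_t\le C\ln\frac{2}{\varepsilon\,\rho(y_0)} .$$
*In particular, $N_n(\alpha,\delta)=O(\alpha^{-1}\log(1/\delta))$ for $\alpha\le10^{-n-1}$.*

*Proof.* Divide the iterations into consecutive windows $a\le t<b$. End a window as soon as $\gamma=1-\prod_{a\le t<b}(1-\alpha_t)$ reaches $1/9$. Then $\gamma\le1/5$, and the step lengths in a window sum to at most $1/4$. We can write
$$y_b=(1-\gamma)y_a+\sum_t w_tz_t,\qquad 0\le w_t\le\alpha_t,\qquad\sum_tw_t=\gamma .$$
By concavity, $\rho(y_b)\ge\frac45\rho(y_a)$. Let $S$ be the set of iterations of the window with $\theta_t\le1/6$, and let $\gamma'=\sum_{t\in S}w_t$.

**Case 1: $\gamma'<0.9\gamma$.** Then $\sum_t\alpha_t\theta_t\ge1/540$, so (4) gives $\Gamma_b\le e^{-1/540}\Gamma_a$.

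**Case 2: $\gamma'\ge0.9\gamma$.** Then $\gamma'\ge1/10$. Each $y_t$ in the window is a convex combination of points of $K$ with weight at least $4/5$ on $y_a$. For $i<t$ in $S$, inequality (1) therefore gives $s_i(z_t)\ge\frac23s_i(y_a)$.

Consider the sets $B_t=\frac34z_t+\frac14R(y_a)\subseteq K$ for $t\in S$. On $R(y_a)$ we have $0\le s_i\le2s_i(y_a)$. Hence $s_i\le\frac12s_i(y_a)$ on $B_i$, while $s_i\ge\frac12s_i(y_a)$ on $B_t$ for $t>i$. The sets $B_t$ thus have disjoint interiors.

Spread the mass $w_t/\gamma'\le10^{-n}$ uniformly over each $B_t$. The resulting density is at most $(4/10)^n/\operatorname{vol}R(y_a)$. Its barycenter is
$$p=\tfrac14y_a+\tfrac34\sum_{t\in S}\frac{w_t}{\gamma'}z_t ,$$
and Lemma 1 gives $\rho(p)\ge\frac54\rho(y_a)$. Now
$$y_b=\left(1-\gamma-\tfrac13\gamma'\right)y_a+\tfrac43\gamma'p+\sum_{t\notin S}w_tz_t$$
is a convex combination. By concavity,
$$\rho(y_b)\ge\left(1-\gamma+\tfrac43\gamma'\right)\rho(y_a)\ge\left(1+\tfrac\gamma5\right)\rho(y_a)\ge\tfrac{46}{45}\rho(y_a).$$

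Let $W_1$ and $W_2$ count the complete windows of each case before iteration $T$. Then $W_1\le540\ln(1/\varepsilon)$. Since $\rho\le1$, we also have $W_2\ln\frac{46}{45}\le\ln(1/\rho(y_0))+W_1\ln\frac54$. Finally, $\sum_{t<T}\alpha_t\le(W_1+W_2+1)/4$. ∎

The proof does not use polyhedrality. It applies to any convex body separated by supporting hyperplanes.

### 4.3 Longer steps jam

With longer steps, the interior point can approach a non-optimal part of the frontier faster than the cuts turn the segments away from it. This resembles the jamming of feasible direction methods [14].

For $n\ge5$, let $m_n$ be the largest number of non-negative unit vectors in $\mathbb R^{n-4}$ with pairwise inner products at most $1/10$. Appendix B shows that $m_n\ge\max\{n-4,\ e^{(n-23)/4000}\}$ and proves the following theorem.

**Theorem 3.** *There is an absolute constant $\delta_0>0$ such that, for $n\ge5$,*
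$$N_n(\alpha,\delta_0)\ge m_n\ \text{ for every }\alpha,\qquad N_n(\alpha,\delta_0)=\infty\ \text{ for }\alpha\ge15/m_n .$$
*The instances have two blocks. Throughout the iterations counted, the solution of the Fenchel master and the cuts are unique, and the Fenchel bound exceeds the optimum by more than $\Gamma_0/4$.*

For example, the step length $0.1$ jams in dimension $154$. Combining Theorems 2 and 3 gives the order of the critical step length.

**Corollary 1.** *We have $10^{-n-1}\le\alpha_n^*\le16e^{-n/4000}$. Moreover, $\inf_\alpha N_n(\alpha,\delta)=2^{\Theta(n)}$ for every fixed $\delta\le\delta_0$.*

## 5 The critical step length in the plane

**Theorem 4.** *For fixed $\alpha$ and all sufficiently small $\delta$,*
$$N_2(\alpha,\delta)=\begin{cases}O_\alpha(\log(1/\delta))&\text{if }\alpha<1/2,\\ \delta^{-\Theta(1)}&\text{if }\alpha=1/2,\\ \infty&\text{if }\alpha>1/2.\end{cases}$$
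*Thus $\alpha_2^*=1/2$. The lower bounds use one block, with unique Fenchel solutions and unique cuts.*

On the instance of Theorem 1(a), start from the centroid of $\widehat Q$. Then $1/\rho(y_0)$ and $\Gamma_0$ are polynomial in $M$, and both master values are always multiples of $1/2$. Any $\alpha<1/2$ therefore solves this instance in $O_\alpha(\log M)$ iterations.

The value $1/2$ comes from an inequality between areas. Use affine coordinates $(\xi,\zeta)$ in which $\xi$ equals $cx$ up to an additive constant. Call iteration $t$ *lower* if its cut can be scaled to $s_t=\zeta-g_t(\xi)$, and *upper* if it can be scaled to $s_t=g_t(\xi)-\zeta$. With this scaling, put
$$q=1-\alpha,\qquad\xi_t=\xi(z_t),\qquad\Delta_t=\xi_t-\xi(y_t)>0,\qquad A_t=\Delta_t\,s_t(y_t).$$

**Lemma 2.** *If iterations $t-1$ and $t$ are both lower or both upper, then:*

*(a) $A_t\ge4q^2(1-\theta_t)A_{t-1}$;*

*(b) $\operatorname{area}R(y_t)\le4A_t/(1-\theta_t)$;*

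*(c) the triangle $y_{t-1}z_{t-1}z_t$ has area at least $\frac12q(1-\theta_t)A_{t-1}$.*

*Proof.* Put $d=s_{t-1}(y_t)=q\,s_{t-1}(y_{t-1})$ and $D=\xi_{t-1}-\xi(y_t)=q\Delta_{t-1}$, so that $dD=q^2A_{t-1}$.

The affine function $\phi=s_{t-1}-s_t$ depends only on $\xi$. It is non-positive at $z_{t-1}$ and positive at $\check x_t$. Since $\xi(\check x_t)\ge\xi_{t-1}$, its slope $\sigma$ is positive. By (1), $\phi(z_t)\ge(1-\theta_t)d>0$. Hence $b=\xi_t-\xi_{t-1}$ is positive and $\sigma\ge(1-\theta_t)d/b$.

We have $\Delta_t=D+b$ and $s_t(y_t)=d-\phi(y_t)\ge d+\sigma D$. Therefore
$$A_t\ge(1-\theta_t)\,d\,\frac{(D+b)^2}{b}\ge4(1-\theta_t)\,dD,$$
which is (a).

The region $R(y_t)$ lies in the parallelogram $0\le s_{t-1}\le2d$, $0\le s_t\le2s_t(y_t)$. Its area is $4d\,s_t(y_t)/\sigma$, and $b\le\Delta_t$ gives (b).

In the area-preserving coordinates $(\xi,s_{t-1})$, the triangle has area $\frac12\big(\Delta_{t-1}s_{t-1}(z_t)+b\,s_{t-1}(y_{t-1})\big)$. Together with (1), this gives (c). ∎

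Thus, while the method makes little progress along one side of $K$, these areas grow geometrically if $4(1-\alpha)^2>1$. Appendix C controls the changes of side and shows that the constant $4$ cannot be improved.

## 6 Conclusions

Taking the best known feasible point as the interior point can make the coupled decomposition exponentially slower than either of its components. Damping restores linear convergence if the steps are short enough. The limit is exactly $1/2$ in the plane and is exponentially small in the dimension. These are worst-case results, and they do not contradict the experiments of [1, 9].

The constants in the two exponents of Corollary 1 are far apart, and we do not know $\alpha_3^*$. Another direction for future work is to damp toward the solution of the Dantzig-Wolfe master instead of the exit point. The proof of Theorem 2 does not cover that variant.

## Appendix A. The binary program of Theorem 1

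*Scheme of the proof.* We encode the points $p_k$ redundantly, so that $Q$ looks like a cylinder over $\Pi$ near a certain plane. The linking constraints confine both masters to this plane.

**1) The program.** Let $B=2b$, so that $2^B=M^2$. A *word* consists of groups $0,\dots,B$ of eight binary variables. Its digit $w_i$ is the sum of group $i$ minus $4$, and its value is $\sum_i2^iw_i$. The values of two words define an affine map $\pi$ into $\mathbb R^2$.

A Boolean circuit with $O(b^2)$ gates of fan-in two tests whether $\pi(x)$ is a vertex of $\Pi$. Represent the output of each gate by the parity of three new binary variables. Forbid every inconsistent assignment of the at most nine variables of a gate, and every even assignment of the final three variables. An assignment is forbidden by requiring the $\ell_1$-distance to it to be at least $1$.

These inequalities and the bounds $0\le x\le1$ form $A_2x\le b_2$. Thus $\pi(Q)=\Pi$. Each forbidden assignment involves at least three variables, so the system holds whenever all coordinates lie in $[1/3,2/3]$.

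For $u\in\mathbb R^2$, let $\iota(u)$ have all coordinates equal to $1/2$, except that those in group $B$ of word $j$ equal $1/2+u_j/(8M^2)$. Then $\pi(\iota(u))=u$. Take $L=\iota(P)$ and the objective $-\pi(x)_2$. Since $P\subseteq[-M^2,M^2]^2$, all points of $L$ satisfy $A_2x\le b_2$. The linear relaxation is therefore exactly $L$.

**2) The polytope $Q$ contains a neighborhood of $\iota(p_k)$ in the affine space $\pi^{-1}(p_k)$.** The even and the odd vectors of $\{0,1\}^3$ each span a tetrahedron with the center of the cube in its interior. The gate variables can therefore range over a fixed neighborhood of their centers, whatever the accepted words are. It remains to treat one word with integer value $u$, where $|u|\le2^B$.

The real digit vectors of value $u$ are parametrized by $w_i=r_i-2r_{i+1}$, with $r_0=u$, $r_{B+1}=0$ and $r_1,\dots,r_B$ free. Integer choices with $|r_i-u/2^i|\le1$ give $|w_i|\le3$. Their convex hull is a box with the point $r_i=u/2^i$ in its interior. This point gives the digits $(0,\dots,0,u/2^B)$ used by $\iota$.

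For each such integer digit, the group has a fixed sum between $1$ and $7$. The hull of the binary vectors with this sum contains its barycenter plus a fixed neighborhood of $0$ among the vectors of sum zero. Taking convex combinations proves the claim.

**3) Consequences.** We have $L\cap Q=\iota(\Pi)$. A facet inequality tight at a point of $\iota(\Pi)$ is tight at some $\iota(p_k)$. By 2), it vanishes on $\pi^{-1}(p_k)$, so it has the form $\ell\circ\pi\ge0$. Since facets are maximal proper faces, $\ell$ defines an edge of $\Pi$. All vertices of the facet project onto the ends of this edge.

By Carathéodory's theorem, we can start with $O(b^2)$ vertices that project onto $p_{M-2}$ and have $\iota(p_{M-2})$ in their hull. The three properties in the proof of Theorem 1, and inequality (3), then hold after applying $\pi$. ∎

## Appendix B. Proof of Theorem 3

*Scheme of the proof.* In the first block, the exit points converge to a point of the frontier while turning through nearly orthogonal directions. Such a packing of directions also underlies the lower bound for Kelley's method in [7]. Here the contraction allows each direction to be reused indefinitely. The second block makes the solutions of the Fenchel master unique.

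**1) The directions.** Coordinate vectors give $m_n\ge n-4$. For $n\ge24$, let $k=\lfloor(n-4)/20\rfloor$ and consider strings of length $k$ over $20$ letters. By Hoeffding's inequality, at most a fraction $e^{-k/200}$ of them agree with a given string in more than $k/10$ positions. A greedy choice gives at least $e^{k/200}$ strings with pairwise agreement at most $k/10$. Their normalized incidence vectors in $\mathbb R^{20k}$ show that $m_n\ge e^{(n-23)/4000}$.

Let $v_0,v_1,\dots$ run periodically through a family of $m=m_n$ such vectors. We construct a run of $M$ iterations, where $M$ is arbitrary if $\alpha\ge15/m$ and $M=m$ otherwise. Put $\mu=1-\alpha/6$. If $\alpha\ge15/m$, then $\mu^m\le e^{-5/2}<1/11$. Hence, for distinct $i,t<M$ and $w=\mu^{t-i}$,
$$v_iv_t\le\tfrac1{10}\quad\text{or}\quad w\le\tfrac1{11}\quad\text{or}\quad w\ge11. \tag{5}$$

**2) The first block.** Its variables are $u=(u_1,u_2,u')\in\mathbb R\times\mathbb R\times\mathbb R^{n-4}$. Let $\beta=\alpha/(\alpha-1+\mu^3)$, which lies in $[12/7,2]$. Define
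$$\bar z_t=(\mu^t,\ \mu^{3t},\ \mu^{2t}v_t),\qquad \bar y_0=(\tfrac65,\beta,0),\qquad\bar y_{t+1}=(1-\alpha)\bar y_t+\alpha\bar z_t .$$
By induction, $\bar y_t=(\frac65\mu^t,\beta\mu^{3t},y'_t)$ with $y_t'\ge0$ and $\|y'_t\|\le2\mu^{2t}$. Also define
$$\bar x_t=\bar y_t+(6+5\mu^{-t})(\bar z_t-\bar y_t),$$
$$s_i(u)=19-10\mu^{-i}u_1+\mu^{-3i}u_2-10\mu^{-2i}v_iu' .$$
The points $\bar x_t$ have first coordinate $-1$. Their norms are bounded by an absolute constant, since $\|\bar z_t-\bar y_t\|\le5\mu^t$.

**2.1) We have $s_t(\bar z_t)=0$, and $s_i(\bar z_t)>0$ for $i\ne t$.** Indeed,
$$s_i(\bar z_t)=19-10w+w^3-10w^2\,v_iv_t .$$
If $v_iv_t\le1/10$, this is at least $(w-2)^2(w+3)+7-2w$, which is positive for $w\ge0$. In the other two cases of (5), it is at least $19-10w-10w^2+w^3>0$.

**2.2) We have $s_i(\bar x_t)\ge0$ for $i<t$.** Here $w<1$. Using $v_iy'_t\ge0$, $\beta\le2$ and (5),
$$s_i(\bar z_t)-s_i(\bar y_t)\ge2w-w^3-10w^2\,v_iv_t\ge0 .$$
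Thus $s_i$ does not decrease along the ray from $\bar y_t$ through $\bar z_t$ to $\bar x_t$.

**2.3) Every $s_i$ is positive within distance $1/25$ of $\bar y_0$.** With $w=\mu^{-i}\ge1$, we have $s_i(\bar y_0)=19-12w+\beta w^3\ge\frac57w^3$, because $19-12w+w^3\ge3$. The gradient of $s_i$ has norm at most $15w^3$.

Let $Q^1$ be defined by $u_1\ge0$ and $s_i\ge0$ for $i<M$, within a large box.

**3) The second block and the linking constraints.** The variables of the second block are $(p_1,p_2)$, and the objective is $p_1$. Let $\tau_0=1/4$, and let $\tau_{t+1}\in(0,\tau_t)$ solve $\tau_{t+1}=(\tau_t-\tau_{t+1})^2$. Then $\tau_{t+1}\le\tau_t/4$. Put
$$\psi(\tau)=\tau-\tau^2,\qquad\varphi_i(\tau)=(\tau_i-\tau)^2-\tau^2 .$$
Each $\varphi_i$ is affine and decreasing, and $\varphi_{t-1}(\tau_t)=\psi(\tau_t)$. Let $Q^2$ be defined by $p_1\le\varphi_i(p_2)$ for $i<M$, within a large box. Set
$$Q=Q^1\times Q^2,\qquad y_0=(\bar y_0,-3,0),\qquad x_t=(\bar x_t,\psi(\tau_t),\tau_t).$$

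Let $E$ be a polytope lying between the balls of radii $1/50$ and $1/25$ around $y_0$. Take $L=\operatorname{conv}(E\cup\{x_t:t<M\})$. The initial outer approximation is the product of the two boxes, chosen to contain $L$ in its interior.

By 2.3), $E\subseteq K$. The diameter of $L$ is bounded by an absolute constant, so $\rho(y_0)$ is at least an absolute constant. A point of $L$ with $u_1\ge0$ has weight at least $0.44$ on $E$. Since $\psi(\tau_t)\le3/16$, it satisfies
$$p_1\le-2.96\cdot0.44+\tfrac3{16}<-1. \tag{6}$$

**4) The run.** Suppose that the cuts generated before iteration $t$ are $s_i\ge0$ and $p_1\le\varphi_i(p_2)$ for $i<t$. Suppose also that $y_t$ has first block $\bar y_t$ and is a convex combination of $y_0$ and the points $x_i$. This holds for $t=0$.

**4.1) The unique solution of the Fenchel master is $x_t$.** It is feasible by 2.2), and because $\varphi_i(\tau_t)\ge\varphi_{t-1}(\tau_t)$ for $i<t$. By strict concavity, $p_1\le\psi(p_2)$ on $L$, with equality only at the points $x_i$. Hence every other point of $L$ with $p_2\le\tau_t$ is worse than $x_t$. If $p_2>\tau_t$, then $t\ge1$ and $p_1\le\varphi_{t-1}(p_2)<\psi(\tau_t)$.

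**4.2) The first block returns $s_t$.** The point $\bar y_t$ is interior to $Q^1$. By 2.1), the segment leaves $Q^1$ at $\bar z_t$, where only $s_t$ is tight. By (6), it is still inside $Q^2$ at that moment. Thus $z_t$ has first block $\bar z_t$, and $y_{t+1}$ has the required form.

**4.3) The second block returns $\varphi_t$.** The projected segment stays in $0\le p_2\le1/4$. It goes from $p_1<-1$ to $p_1>0$, so $|dp_2/dp_1|\le1/4$. Its end violates $\varphi_t$. At its exit point,
$$p_1=\min_i(\tau_i-p_2)^2-p_2^2\ge-p_2/4 .$$
Hence $|p_2-\tau_t|\le\tau_t/4+p_2/16$, which implies $|p_2-\tau_t|\le\tau_t/3$. The minimum is therefore attained only at $i=t$.

This completes the induction. For all $t<M$, the Fenchel bound is positive, while the optimum is below $-1$ by (6). Since $\Gamma_0<4$, the theorem follows. ∎

## Appendix C. Proof of Theorem 4

### C.1 Upper bounds

*Scheme of the proof.* We split the iterations into $O(\log(1/\delta))$ pieces. Each piece is a single iteration or stays on one side of $K$. We then apply Lemma 2 within each piece. Constants may depend on $\alpha\le1/2$.

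**1) Long and short iterations.** Suppose that $\rho(y_0)\ge\delta$ and $\Gamma_T>\delta\Gamma_0$. Choose coordinates in which a minimizer of $c$ over $K$ is $(0,0)$ and $\check x_T=(U,0)$. Every cut $s_t$ with $t<T$ holds on the segment between these two points, and $\xi(\check x_t)\ge U$.

Let $\xi^*=\max_K\xi\le U$, and let $W$ be the length of the longest vertical chord of $K$. Then $\operatorname{area}K\ge W\xi^*/2$ and $\operatorname{area}R(y_0)\le2W\xi(y_0)$. Hence $\xi(y_0)\ge\delta^2\xi^*/4$.

The function $h=\ln(\xi/(U-\xi))$ increases along the points $y_t$. Since $U-\xi(y_T)>\delta(U-\xi(y_0))$,
$$h(y_T)-h(y_0)\le\ln(4/\delta^3). \tag{7}$$

Fix $0<\kappa\le\alpha/20$. If $\alpha<1/2$, also require $\lambda=4q^2(1-\kappa)>1$. Call iteration $t<T$ *long* if $h(z_t)-h(y_t)>\kappa$, and *short* otherwise.

In a long iteration, $\xi$ or $U-\xi$ changes by a factor exceeding $e^{\kappa/2}$ between $y_t$ and $z_t$. This gives $h(y_{t+1})-h(y_t)\ge\alpha\kappa/4$. By (7), there are $O(\log(1/\delta))$ long iterations.

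In a short iteration,
$$1-\theta_t\ge\frac{U-\xi_t}{U-\xi(y_t)}\ge1-\kappa .$$
Its cut is not vertical, since it would then exclude $\check x_T$. So the iteration is lower or upper.

**2) Changes of side are rare.** A *stretch* is a maximal sequence of consecutive short iterations with the same value of $\lfloor h(y_t)/\kappa\rfloor$. There are $O(\log(1/\delta))$ stretches.

The values of $h$ at the exit points of a stretch differ by at most $2\kappa$. An affine function that is non-negative on $[0,U]$ is a non-negative combination of $\xi$ and $U-\xi$. It therefore changes by a factor at most $e^{2\kappa}$ between these points.

Suppose that a stretch contains lower iterations $i<t$, with $t-1$ upper. The functions $G_i=-g_i$ and $G_t=-g_t$ are non-negative on $[0,U]$, and $\zeta(z_{t-1})\ge0$. By (1),
$$s_i(z_t)\ge(1-\kappa)\alpha\,s_i(z_{t-1})\ge(1-\kappa)\alpha e^{-2\kappa}G_i(\xi_t)\ge\tfrac\alpha2G_i(\xi_t).$$
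On the other hand, $s_t(z_i)\ge0$ gives $G_t(\xi_i)\ge G_i(\xi_i)$. Hence
$$0<s_i(z_t)=G_i(\xi_t)-G_t(\xi_t)\le(1-e^{-4\kappa})G_i(\xi_t)\le\tfrac\alpha5G_i(\xi_t).$$
This is a contradiction, and the same holds with the sides exchanged.

Each stretch thus splits into at most two *runs* of iterations on one side. Runs and long iterations together form $O(\log(1/\delta))$ pieces.

**3) The effect of a run.** If $t-1$ and $t$ belong to a run, the triangle of Lemma 2(c) has area at least $A_{t-1}/5$. The point $y_{t+1}$ has barycentric coordinates $q^2,q\alpha,\alpha$ in this triangle, all at least $\alpha/2$. It can be moved by up to $\pm\alpha/4$ times each of two edge vectors without leaving the triangle. Thus
$$\operatorname{area}R(y_{t+1})\ge\alpha^2A_{t-1}/10. \tag{8}$$
By concavity of $\rho$, any iteration multiplies $\operatorname{area}R(y_t)$ by at least $q^2$. If a run of length at least two starts at $a$, Lemma 2(b) therefore gives
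$$A_{a+1}\ge q^2\operatorname{area}R(y_a)/5. \tag{9}$$

**4) The case $\alpha<1/2$.** Within a run, $A_t\ge\lambda A_{t-1}$. By (8) and (9), a run of length $j\ge3$ multiplies $\operatorname{area}R(y_t)$ by at least $\lambda^j/C_1$, for a constant $C_1$. After increasing $C_1$, this holds for all pieces. Multiplying over the pieces gives $\lambda^T\le C_1^{O(\log(1/\delta))}\delta^{-2}$, so $T=O(\log(1/\delta))$.

**5) The case $\alpha=1/2$.** We have $U-\xi(y_{t+1})\le(1-\alpha\theta_t)(U-\xi(y_t))$, so $h$ increases by at least $\alpha\theta_t$. Over a stretch, $\sum\theta_t\le2\kappa/\alpha\le1/10$. Lemma 2(a) then gives $A_t\ge0.9A_{a+1}$ for all $t>a$ in a run starting at $a$. By (8) and (9), each piece reduces $\rho$ by at most a constant factor. Hence $\rho\ge\delta^{O(1)}$ at the start of every piece.

A run of length $j$ starting at $a$ provides $j-2$ triangles, each of area $\Omega(\operatorname{area}R(y_a))$. The triangle for iteration $t$ lies in $K$ and has width at most $\Delta_{t-1}+\Delta_t$. Since $\sum_t\Delta_t\le\xi^*/\alpha$, their areas sum to at most $4W\xi^*\le8\operatorname{area}K$. Thus $j=O(\rho(y_a)^{-2})$, and $T\le\delta^{-O(1)}$. ∎

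### C.2 Lower bounds

*Scheme of the proof.* We build a polygon edge by edge, placing each vertex just after the previous exit point. For $\alpha>1/2$, both the lengths of the segments and the changes of slope are summable.

**1) Parameters.** Fix a number $M$ of iterations. We use parameters $\mu\in(q,1]$ and $\chi>1$, and put $r=q\chi/(\mu-q)$.

- If $\alpha>1/2$, choose $\mu<1$ and $\chi$ close enough to $1$ that $r<1$. Set $\Delta_0=1-\mu$.
- If $\alpha=1/2$, choose $\mu=1$ and $\chi=r=1+1/M$. Set $\Delta_0=1/M$.

Put $\Delta_t=\mu^t\Delta_0$ and $b_t=(1-q/\mu)\Delta_t$. In both cases, $\sum_{t<M}\Delta_t\le1$.

**2) The edges.** In this subsection, $(\xi,\zeta)$ are Cartesian coordinates and the objective is $\xi-\zeta$. Let $y_0=(0,\eta)$, with $0<\eta\le1/2$ fixed below. Let $g_{-1}=0$, and write $s_t=\zeta-g_t(\xi)$.

For $t<M$, put $x_t=(3,g_{t-1}(3))$. Let $z_t$ be the point of $[y_t,x_t]$ with abscissa $\xi_t=\xi(y_t)+\Delta_t$. Define
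$$\sigma_t=\frac{\chi\,s_{t-1}(z_t)}{b_t},\qquad k_t=\xi_t-\frac{b_t}{\chi},\qquad g_t(\xi)=g_{t-1}(\xi)+\sigma_t(\xi-k_t),$$
and set $y_{t+1}=qy_t+\alpha z_t$. Then $s_t(z_t)=0$. For $t\ge1$ we have $\xi_t-\xi_{t-1}=b_t$, so
$$0<k_0<\xi_0<k_1<\xi_1<\dots<\xi_{M-1}\le1 .$$

**3) The slopes.** Let $d_t=s_{t-1}(y_t)$, so that $d_0=\eta$. Since $s_{t-1}(x_t)=0$, induction gives $0<s_{t-1}(z_t)\le d_t$ and
$$0<d_{t+1}=q\left(d_t+\Big(\frac{\chi\Delta_t}{b_t}-1\Big)s_{t-1}(z_t)\right)\le r\mu\,d_t .$$
It follows that
$$0<\sigma_t\le\frac{\chi\mu}{\mu-q}\cdot\frac{r^t\eta}{\Delta_0}.$$
We can therefore ensure $\sum_t\sigma_t\le1/4$. For $\alpha>1/2$, a value of $\eta$ independent of $M$ suffices. For $\alpha=1/2$, take $\eta=1/(24M^2)$.

**4) The instance.** Let $L$ and the initial outer approximation both be $[-1,3]\times[0,1]$, and let
$$Q=\{x\in L:\ \xi\le2,\ s_t(x)\ge0\text{ for }t<M\}.$$
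This polygon contains the square of side $\eta$ centered at $y_0$, so $\rho(y_0)\ge\eta/2$.

All cuts have slope at most $1/4$. Given the first $t$ cuts, the unique solution of the Fenchel master is thus $x_t$, with value at least $9/4$. The point $z_t$ lies in the relative interior of the edge $s_t=0$, so the next cut is necessarily $s_t$.

The optimum is at most $2$. For all $t<M$, we have $\Gamma_t\ge5/4>\Gamma_0/4$. If $\alpha>1/2$, this gives $N_2(\alpha,\delta)=\infty$ for $\delta\le\eta/2$. If $\alpha=1/2$, it gives $N_2(\alpha,\delta)\ge\lfloor(48\delta)^{-1/2}\rfloor$. ∎
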